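\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat F}
\newcommand{\CPI}{\mathsf C_{\mathrm{PI}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}_+}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\step}{\mathsf s}

\title{Learning with Langevin Dynamics:\\ Optimal Time--Data Tradeoffs via Lyapunov Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
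Suppose that the Langevin diffusion at inverse temperature $\beta$, run on a bounded non-convex population loss, reaches a near-optimal point in polynomial time. How many samples does an efficient learner need in order to do the same? Known bounds grow with the running time, or require the empirical loss to be uniformly close to the population loss.

We determine the answer, together with the tradeoff between samples and computation. 1) With $O(\beta^3)$ samples, the diffusion on the empirical loss succeeds whenever the diffusion on the population loss does. This sample size is independent of dimension, time and smoothness, and no isoperimetric inequality is assumed. 2) With $n\ge\beta^2\log\beta$ samples, the optimal number of gradient evaluations is $\exp(\Theta(\beta^3/n))$ up to polynomial factors. Restarted Stochastic Gradient Langevin Dynamics (SGLD) attains it, and no black-box algorithm does better. 3) If the population Gibbs measures satisfy a Poincar\'e Inequality at all inverse temperatures up to $\beta$, the optimal exponent becomes $\beta^2/n$. For $\beta=\widetilde\Theta(d/\eps)$, efficient learning to accuracy $\eps$ then takes $\widetilde\Theta(d^2/\eps^2)$ samples, a factor $d$ above the statistical rate.
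\end{abstract}

\section{Introduction}

A learner wants to minimize a population loss over $\R^d$, but holds only an i.i.d.\ sample $S=(z_1,\dots,z_n)$ from an unknown distribution $\mathcal P$. The population and empirical losses are
\[
F(w)=\E_{z\sim\mathcal P}f(w;z),\qquad \hF(w)=\frac1n\sum_{i=1}^nf(w;z_i),
\]
and the goal is to reach $\A_\eps=\{w:F(w)<\inf F+\eps\}$. When $f$ is not convex, a standard method is \emph{Stochastic Gradient Langevin Dynamics} (SGLD):
\begin{equation}\label{eq:sgld}
w_{j+1}=w_j-\eta\bigl(\beta\nabla f(w_j;z_{i_j})+w_j\bigr)+\sqrt{2\eta}\,g_j .
\end{equation}
The indices $i_j$ are uniform on $\{1,\dots,n\}$, and $w_0$ and the $g_j$ have law $\pi=\mathcal N(0,I_d)$, all independently. The parameter $\beta\ge1$ is the inverse temperature. The term $w_j$ in the drift is the weight decay matching the initialization; other variances reduce to this one by rescaling $w$.

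With unlimited data and vanishing step size, \eqref{eq:sgld} becomes the \emph{population diffusion}
\begin{equation}\label{eq:sde}
\mathrm dw(t)=-\bigl(\beta\nabla F(w(t))+w(t)\bigr)\dd t+\sqrt2\dd B(t),
\end{equation}
whose stationary law is the Gibbs measure $\mu_\beta\propto e^{-\beta F}\pi$. Replacing $F$ by $\hF$ gives the \emph{empirical diffusion} $\widehat w(t)$. The usual sufficient condition for \eqref{eq:sde} to optimize $F$ is isoperimetric.

\begin{definition}
The Poincar\'e constant $\CPI(\mu)$ of a probability measure $\mu$ is the least $C$ such that $\Var_\mu(g)\le C\int\|\nabla g\|^2\dd\mu$ for all locally Lipschitz $g$.
\end{definition}

Chen, Sekhari and Sridharan \cite{CSS}, extending work on gradient flow \cite{DKLSS}, put forward the principle that SGLD can learn whatever the population diffusion can optimize. They prove versions of it under regularity assumptions on a Lyapunov potential, and with a fresh sample at every step. This leaves two questions. Does the principle hold without such assumptions? How much data does it require?

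Reusing data makes these questions difficult. Unless $n$ is large enough for uniform convergence at scale $1/\beta$, the empirical loss can have deep wells that the population loss lacks, and the dynamics has a long time in which to find them.

\subsection{Our Contributions}

Throughout, the loss takes values in $[0,1]$ and has Lipschitz and smoothness constants at most $L$.

\begin{enumerate}
\item Theorem \ref{thm:transfer}: at an exponentially distributed time of any mean, the expected KL divergence from the population diffusion to the empirical diffusion is $O(\beta^3/n)$. A similar bound transfers hitting probabilities. Neither bound involves $d$, $L$, the time horizon or a Poincar\'e constant.

\item Theorems \ref{thm:sgld} and \ref{thm:lower}: if the population diffusion reaches $\A_\eps$ in time $T$, then restarted SGLD reaches $\A_{2\eps}$ with
\[
\poly(T,d,\beta,L,1/\eps)\cdot\exp\bigl(O(\beta^3/n)\bigr)
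\]
gradient evaluations. Every black-box learner needs $\exp(\Omega(\beta^3/n))$ queries in the worst case. Both statements hold for $n\ge\beta^2\log\beta$.

\item Theorems \ref{thm:pi} and \ref{thm:pilower}: if $\CPI(\mu_{\beta'})\le C_*$ for all $\beta'\le\beta$ and $\mu_\beta(\A_\eps)\ge1/2$, then annealed SGLD reaches $\A_\eps$ with
\[
\poly(C_*,d,\beta,L)\cdot\exp\bigl(O(\beta^2/n)\bigr)
\]
gradient evaluations. Every black-box learner needs $\exp(\Omega(\min\{d,\beta^2/n\}))$ queries in the worst case, when $\beta\ge d/\eps$.
\end{enumerate}

These results relate to earlier work as follows; see also Table \ref{tab}.

\begin{enumerate}
\item \emph{Fresh samples.} In \cite{CSS}, and in the recent high-accuracy stochastic sampler of \cite{CCDR}, each oracle call uses new data. Under a Poincar\'e Inequality, the resulting sample sizes grow at least linearly with $\CPI(\mu_\beta)$, which may be exponentially large. Ours do not depend on it. The dimension-free rates of \cite{CSS} rest on assumptions about the potential. By Theorem \ref{thm:lower}, a rate free of $\beta$ is impossible without assumptions of that kind.

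\item \emph{Reused samples.} Raginsky, Rakhlin and Telgarsky \cite{RRT} work with the worst spectral gap over all data sets. Zhang, Liang and Charikar \cite{ZLC} are closest to our aim: they transfer isoperimetric hitting-time bounds from $F$ to $\hF$. Like the Holley--Stroock lemma \cite{HS}, this uses $\sup|\hF-F|\lesssim1/\beta$, for which covering arguments require $\widetilde O(d\beta^2)$ samples. Without isoperimetry, Girsanov's theorem compares the two diffusions once $n\gtrsim\beta^2L^2T$.

\item \emph{Generalization bounds.} Mou et al.\ \cite{MWZZ} bound $F-\hF$ along Langevin training, and Harel et al.\ \cite{Harel} obtain $\widetilde O(\sqrt{\beta/n})$ at all times. Such bounds compare two losses at the same iterate and do not imply that either is small. Tsipory et al.\ \cite{Tsipory} prove convergence for deep networks using a network-specific kernel bound.

\item \emph{Lower bounds.} Recent lower bounds under isoperimetry, such as \cite{ZS}, count queries to an exact oracle. We measure how the number of queries depends on the amount of data, in the spirit of computational sample complexity \cite{DGR}.
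\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Population assumption & Necessary and sufficient (ours) & Previously sufficient\\
\midrule
Diffusion reaches $\A_\eps$ in time $T$ & $\Theta(\beta^3/\log\beta)$ & $O(\beta^2L^2T)$\\
Poincar\'e Inequality up to $\beta$ & $\Theta(\beta^2/\log\beta)$ & $\widetilde O(d\beta^2)$\\
\bottomrule
\end{tabular}
\caption{Samples for learning with polynomially many queries, when all other parameters are polynomial in $\beta$. In the second row, necessity assumes $d/\log\beta\to\infty$, and the earlier bound needs the Poincar\'e Inequality only at $\beta$.}
\label{tab}
\end{table}

\paragraph{Notation.} The letters $c,C$ denote positive universal constants that may change from line to line, and $\poly$ denotes a universal polynomial. We write $\tau$ and $\widehat\tau$ for the hitting times of the open set $\A_\eps$ by the population and empirical diffusions. Probabilities for the empirical diffusion are conditional on $S$, and $\E_S$ averages over $S$. Both diffusions start from $\pi$ unless stated otherwise.

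\section{Lyapunov Potentials and Learning}\label{sec:general}

\subsection{Our Strategy}

The potential in \cite{CSS} is the moment generating function $\E_w e^{\lambda\tau}$. We use a bounded relative of it, built from the \emph{empirical} diffusion: $\Phi(w)=\E_we^{-\lambda\widehat\tau}$. Outside $\A_\eps$, its logarithm $\Psi$ solves
\[
\Delta\Psi-\langle\beta\nabla\hF+w,\nabla\Psi\rangle+\|\nabla\Psi\|^2=\lambda .
\]
We want a lower bound on $\Psi$ at a random initial point, with no control on its derivatives.

To obtain one, we integrate this equation against the occupation density $u$ of the \emph{population} diffusion. After integration by parts, the error $W=\beta(\hF-F)$ enters only through the weight $e^{-W}$, and its gradient does not appear. The terms containing $\nabla\Psi$ can then be removed by completing a square:
\begin{equation}\label{eq:square}
(1-e^{-W})\langle\nabla u,\nabla\Psi\rangle+e^{-W}u\|\nabla\Psi\|^2\ \ge\ -\sinh^2(W/2)\,\frac{\|\nabla u\|^2}{u}.
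\end{equation}
The measure $(\|\nabla u\|^2/u)\mu_\beta$ records where the population diffusion dissipates free energy. After a small regularization of $u$, its total mass is about $\beta$, however long the diffusion runs. It is also independent of the sample. So we only need the size of $W$ at a fixed point, where $\E_S\sinh^2(W/2)\lesssim\beta^2/n$. The product is $\beta^3/n$.

Using dissipation to bound fluctuations and responses is an idea from stochastic thermodynamics \cite{GHPE,PAE}, and our test function is of the classical Picone--Moser type. What we need in addition is a bound that is valid for large $W$ and is weighted only by the unperturbed process.

The lower bound exploits the same mechanism. A particle pushed across many thin barriers, at a free energy cost $M^2$, measures their height to accuracy $1/M$. With a budget of $\beta$, the population diffusion can therefore read $k$ bits that are stored in $F$ at amplitude $\sqrt k/\beta^{3/2}$. A sample of size $n\ll\beta^3/k$ cannot resolve these bits. We use them as the address of the global minimum.

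\subsection{Results}

\begin{assumption}\label{ass:loss}
For every $z$, the function $f(\cdot;z)$ takes values in $[0,1]$. Its gradient has norm at most $L$ and is $L$-Lipschitz, where $L\ge1$.
\end{assumption}

Let $\kl(p\|q)$ be the KL divergence between Bernoulli laws of means $p$ and $q$ when $q\le p$, and zero otherwise.

\begin{theorem}[From the population to the sample]\label{thm:transfer}
Suppose Assumption \ref{ass:loss} holds and $n\ge\beta^2$. Start both diffusions from a law $\nu\le e^D\mu_\beta$ that does not depend on $S$. Let $\zeta$ be an independent exponential time with any finite mean.
\begin{enumerate}
\item[(a)] The laws $\rho$ of $w(\zeta)$ and $\widehat\rho$ of $\widehat w(\zeta)$ satisfy
\[
\E_S\KL(\rho\|\widehat\rho)\le\frac{(D+2)\beta^2}{14n}.
\]
\item[(b)] The probabilities $p=\Pp(\tau<\zeta)$ and $\widehat p=\Pp(\widehat\tau<\zeta)$ satisfy
\[
\E_S\,\kl(p\|\widehat p)\le\frac{\beta^2}{2n}\Bigl(1+D+\log\frac n{\beta^2}\Bigr).
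\]
\end{enumerate}
For $\nu=\pi$ one may take $D=\beta$.
\end{theorem}

For $n\gg\beta^3$, the empirical diffusion is thus nearly as likely to succeed as the population diffusion. For smaller $n$ it still succeeds with probability $e^{-O(\beta^3/n)}$, so restarts can make up for missing data. By \emph{restarted SGLD} we mean independent runs of \eqref{eq:sgld} on the same sample.

\begin{theorem}\label{thm:sgld}
Suppose Assumption \ref{ass:loss} holds, $n\ge\beta^2$, and $\Pp(\tau\le T)\ge1/2$ for some $T\ge1$. With probability at least $0.9$, restarted SGLD visits $\A_{2\eps}$ within
\[
\poly(T,d,\beta,L,1/\eps)\cdot e^{C\beta^3/n}
\]
gradient evaluations. Its step size and run length depend only on $T,d,\beta,L,\eps,n$.
\end{theorem}

We compare this with all algorithms in the following model.

\begin{definition}
A \emph{learner} is a randomized algorithm that sees $S$ and makes $N$ adaptive queries. A query at $w$ returns the value and all existing derivatives of $f(\cdot;z)$ at $w$, for every $z$. Other computation is free, and the output counts as a query. The learner \emph{reaches} a set if one of its queries lies there.
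\end{definition}

\begin{theorem}\label{thm:lower}
Let $\beta\ge3$ and $n\ge\beta^2\log\beta$. There is a family of problems $(f,\mathcal P)$ satisfying the hypotheses of Theorem \ref{thm:sgld} with $T=2$, $\eps=1/6$, $d\le\beta$ and $L\le\beta^C$, with the following property. For every learner there is a member of the family on which it reaches $\A_{2\eps}$ with probability at most
\[
C\sqrt N\,e^{-c\beta^3/n}.
\]
\end{theorem}

A learner can always discard data, so the two theorems give the first row of Table \ref{tab}.

\begin{remark}
As in \cite{CSS}, success means visiting a good point. By Hoeffding's inequality, $O(\eps^{-2}\log N)$ validation samples then suffice to select a point of $\A_{3\eps}$ among $N$ iterates.

This also exhibits a gap between statistics and computation. The law of $w(t)$ is at most $e^\beta\pi$ at all times. Hence $\Pp(\tau\le T)\ge1/2$ and Lemma \ref{lem:disc}(b) give $\pi(\A_{2\eps})\ge e^{-\beta}/\poly(T,d,\beta,L,1/\eps)$. Random search followed by validation therefore learns from $\widetilde O(\beta/\eps^2)$ samples in exponential time. At constant $\eps$, polynomial time requires nearly the cube of this number.
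\end{remark}

\section{Fewer Samples Under Stronger Conditions}\label{sec:pi}

The factor $D$ in Theorem \ref{thm:transfer} reflects the distance from equilibrium. Isoperimetry lets us stay near equilibrium by cooling slowly.

\begin{assumption}\label{ass:pi}
We have $\CPI(\mu_{\beta'})\le C_*$ for all $\beta'\in[0,\beta]$, and $\mu_\beta(\A_\eps)\ge1/2$.
\end{assumption}

This concerns only the population loss. \emph{Annealed SGLD} runs \eqref{eq:sgld} in $K=\lceil\beta\rceil$ stages of equal length, with inverse temperature $\beta_j=j\beta/K$ in stage $j$.

\begin{theorem}\label{thm:pi}
Suppose Assumptions \ref{ass:loss} and \ref{ass:pi} hold, and let $n\ge1$. With probability at least $0.9$, restarted annealed SGLD visits $\A_\eps$ within
\[
\poly(C_*,d,\beta,L)\cdot e^{C\beta^2/n}
\]
gradient evaluations. Its step size and stage length depend only on $C_*,d,\beta,L,n$.
\end{theorem}

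\begin{theorem}\label{thm:pilower}
Let $d,n\ge1$, $0<\eps\le1/8$ and $\beta\ge d/\eps$. There is a family of problems on $\R^d$ satisfying Assumptions \ref{ass:loss} and \ref{ass:pi} with $L,C_*\le\beta^C$, with the following property. For every learner there is a member of the family on which it reaches $\A_{2\eps}$ with probability at most
\[
C\sqrt N\,e^{-c\min\{d,\ \beta^2/n\}}.
\]
\end{theorem}

To read these bounds in terms of $d$ and $\eps$, suppose $F$ has a minimizer of squared norm $\widetilde O(d)$. The ball of radius $\eps/(2L)$ around it has $\pi$-mass $e^{-\widetilde O(d)}$, so $\mu_\beta(\A_\eps^c)\le e^{\widetilde O(d)-\beta\eps/2}$. The relevant inverse temperature is therefore $\beta=\widetilde\Theta(d/\eps)$, as in \cite{CSS}. At the statistical rate $n\approx d/\eps^2$, the cost is exponential in $d$. The exponent then falls in proportion to $1/n$, and the cost becomes polynomial at $n\approx d^2/\eps^2$.

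\begin{remark}
If the Poincar\'e Inequality is assumed only at $\beta$, Theorem \ref{thm:sgld} still applies with $T=O(\beta\,\CPI(\mu_\beta)+1)$, provided that, say, $\mu_\beta(\A_\eps)\ge2/3$. For that class our results place the exponent of $\beta$ between $2$ and $3$, and we do not determine it. We have not optimized the polynomial factors in the running times.
\end{remark}

\appendix

\section{Setup for the Proofs}

Appendix \ref{app:cont} proves Theorem \ref{thm:transfer}. Appendix \ref{app:pi} proves the results of Section \ref{sec:pi}, and Appendix \ref{app:general} proves Theorems \ref{thm:sgld} and \ref{thm:lower}. Four helper lemmas are collected in Appendix \ref{app:help}.

\subsection{Additional Notation and Standard Facts}

Fix a smooth nondecreasing function $\step:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Let $W=\beta(\hF-F)$. For every fixed $w$ and every $t\in\R$, Hoeffding's lemma gives
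\begin{equation}\label{eq:hoeff}
\E_SW(w)=0,\qquad \E_Se^{tW(w)}\le e^{t^2\beta^2/(8n)}.
\end{equation}

The Holley--Stroock lemma \cite{HS} states that if $\mathrm d\mu'/\mathrm d\mu$ takes values in $[a,Ka]$ for some $a>0$, then $\CPI(\mu')\le K\,\CPI(\mu)$.

Write $\mu=\mu_\beta$, and let $H^1$ be the Gaussian Sobolev space. The population diffusion is the $\mu$-symmetric process with Dirichlet form $\int\|\nabla g\|^2\dd\mu$ on $H^1$. Let $\kappa$ be a bounded measurable function with $\kappa\ge\lambda>0$. For bounded measurable $h$, put
\[
Rh(w)=\E_w\int_0^\infty e^{-\int_0^t\kappa(w(s))\dd s}\,h(w(t))\dd t .
\]
By the Feynman--Kac formula for Dirichlet forms \cite[Section 6.1]{FOT}, $R$ is symmetric in $L^2(\mu)$, $Rh\in H^1$, and
\begin{equation}\label{eq:weak}
\int\bigl(\langle\nabla Rh,\nabla g\rangle+\kappa\,g\,Rh\bigr)\dd\mu=\int hg\dd\mu\qquad\text{for all }g\in H^1 .
\end{equation}
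The same holds for the corresponding operator $\widehat R$ of the empirical diffusion, with $e^{-W}\mu$ in place of $\mu$. Bounded elements of $H^1$ form an algebra on which the chain rule holds, which justifies the test functions below.

\section{Proofs for Continuous Time}\label{app:cont}

\subsection{A Comparison Inequality}

Start both diffusions from $\nu$ and stop each at the position-dependent rate $\kappa$. Let $\rho$ and $\widehat\rho$ be the laws of the stopped positions, and set $u=R(\mathrm d\nu/\mathrm d\mu)$. Then $0\le u\le e^D/\lambda$. Since $\int\phi\dd\rho=\int R(\kappa\phi)\dd\nu$, the symmetry of $R$ gives $\rho=\kappa u\mu$. For $\delta>0$ define the measure
\[
\Gamma_\delta=\frac{\|\nabla u\|^2}{u+\delta}\,\mu .
\]
If $\kappa$ does not depend on $S$, then neither do $\rho$ and $\Gamma_\delta$.

\begin{lemma}\label{lem:compare}
For every sample and every measurable $\phi$ with $0<\inf\phi\le\phi\le1$,
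\begin{equation}\label{eq:compare}
\begin{aligned}
\int\log\phi\dd\rho-\log\int\phi\dd\widehat\rho\ \le\ &\int\sinh^2(W/2)\dd\Gamma_\delta+\int(e^{-W}-1+W)\dd\rho\\
&+\delta\int\kappa(1-\phi)e^{-W}\dd\mu .
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{eq:mass}
\Gamma_\delta(\R^d)=\int\log(u+\delta)\dd\nu-\int\log(u+\delta)\dd\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi=\widehat R(\kappa\phi)$, the expected value of $\phi$ at the stopped empirical diffusion as a function of its starting point. Then $\inf\phi\le\Phi\le1$ and $\int\Phi\dd\nu=\int\phi\dd\widehat\rho$. Put $\Psi=\log\Phi$.

Test the equation \eqref{eq:weak} for $u$ with $\Psi$, and its empirical version for $\Phi$ with $(u+\delta)/\Phi$:
\begin{align*}
\int\Psi\dd\nu&=\int\bigl(\langle\nabla u,\nabla\Psi\rangle+\kappa u\Psi\bigr)\dd\mu,\\
0&=\int\Bigl(\langle\nabla u,\nabla\Psi\rangle-(u+\delta)\|\nabla\Psi\|^2+\kappa(u+\delta)(1-\phi/\Phi)\Bigr)e^{-W}\dd\mu .
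\end{align*}
Subtracting the second line from the first gives
\begin{align*}
\int\Psi\dd\nu={}&\int\Bigl((1-e^{-W})\langle\nabla u,\nabla\Psi\rangle+e^{-W}(u+\delta)\|\nabla\Psi\|^2\Bigr)\dd\mu\\
&+\int\bigl(\Psi+e^{\log\phi-\Psi-W}-e^{-W}\bigr)\dd\rho
+\delta\int\kappa(\phi/\Phi-1)e^{-W}\dd\mu .
\end{align*}
We bound the three terms from below.
\begin{itemize}
\item Minimizing over $\nabla\Psi$ as in \eqref{eq:square}, and using $(1-e^{-W})^2/(4e^{-W})=\sinh^2(W/2)$, the first term is at least $-\int\sinh^2(W/2)\dd\Gamma_\delta$.
\item Since $e^x\ge1+x$, the second integrand is at least $\log\phi-(e^{-W}-1+W)$.
\item In the third term, $\phi/\Phi\ge\phi$.
\end{itemize}
Jensen's inequality gives $\int\Psi\dd\nu\le\log\int\phi\dd\widehat\rho$, and \eqref{eq:compare} follows. For \eqref{eq:mass}, test the equation for $u$ with $\log(u+\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}

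Let $\lambda$ be the rate of $\zeta$, and put $\alpha=\beta^2/(7n)\le1/7$. Since $e^x-1\le8x/7$ on $[0,1/8]$, \eqref{eq:hoeff} gives the pointwise bounds
\begin{equation}\label{eq:point}
\E_S\sinh^2(W/2)\le\alpha/2,\qquad\E_S(e^{-W}-1+W)\le\alpha,\qquad\E_Se^{-W}\le1+\alpha .
\end{equation}

\emph{Part (a).} Take $\kappa\equiv\lambda$, so that $\lambda u=\mathrm d\rho/\mathrm d\mu$. Adding $\log\lambda$ to both integrands in \eqref{eq:mass},
\[
\Gamma_\delta(\R^d)\le\log(e^D+\lambda\delta)-\KL(\rho\|\mu)\le\log(e^D+\lambda\delta).
\]
As $\delta\downarrow0$, the measures $\Gamma_\delta$ thus increase to a measure $\Gamma_0$ of mass at most $D$. Let $\delta\downarrow0$ in \eqref{eq:compare}. Its left side is unchanged when $\phi$ is multiplied by a constant, so by the Donsker--Varadhan formula its supremum over $\phi$ is $\KL(\rho\|\widehat\rho)$. Hence
\[
\KL(\rho\|\widehat\rho)\le\int\sinh^2(W/2)\dd\Gamma_0+\int(e^{-W}-1+W)\dd\rho .
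\]
By Fubini's theorem and \eqref{eq:point}, the expectation is at most $\alpha(D/2+1)$.

\emph{Part (b).} For an integer $j\ge1$ and $t\in(0,1]$, take
\[
\kappa=\lambda+j\mathbf 1_{\A_\eps},\qquad\phi=\frac{\lambda t+j\mathbf 1_{\A_\eps}}{\kappa},\qquad\delta=\frac\alpha\lambda .
\]
The diffusion is now stopped by the first of two clocks: one is $\zeta$, and the other runs at rate $j$ inside $\A_\eps$. Let $p_j$ and $\widehat p_j$ be the probabilities that the second clock rings first. Paths are continuous and $\A_\eps$ is open, so a path with $\tau<\zeta$ spends positive time in $\A_\eps$ before $\zeta$. Therefore $p_j\to p$, and likewise $\widehat p_j\to\widehat p$.

We have $\int\phi\dd\widehat\rho=\widehat p_j+t(1-\widehat p_j)$. By concavity $\log\phi\ge(\lambda/\kappa)\log t$, so $\int\log\phi\dd\rho\ge(1-p_j)\log t$. Also $\kappa(1-\phi)\le\lambda$. Differentiating in $t$ shows that
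\[
\kl(p\|q)=\sup_{0<t\le1}\bigl\{(1-p)\log t-\log(q+t(1-q))\bigr\};
\]
in particular $\kl$ is lower semicontinuous. Lemma \ref{lem:compare} now yields
\[
\kl(p_j\|\widehat p_j)\le\int\sinh^2(W/2)\dd\Gamma_\delta+\int(e^{-W}-1+W)\dd\rho+\alpha\int e^{-W}\dd\mu .
\]
By \eqref{eq:mass}, $\Gamma_\delta(\R^d)\le\log(1+e^D/\alpha)\le D+\log(8n/\beta^2)$ for every $j$. Taking expectations and applying Fatou's lemma,
\[
\E_S\,\kl(p\|\widehat p)\le\alpha\Bigl(\frac D2+\frac12\log\frac{8n}{\beta^2}+\frac{15}7\Bigr)\le\frac{\beta^2}{2n}\Bigl(1+D+\log\frac n{\beta^2}\Bigr).
\]
Finally, $\mathrm d\pi/\mathrm d\mu=e^{\beta F}\int e^{-\beta F}\dd\pi\le e^\beta$. \qed

\section{Proofs for Section \ref{sec:pi}}\label{app:pi}

\subsection{Proof of Theorem \ref{thm:pi}}

We show that the empirical Gibbs measures satisfy a weak Poincar\'e Inequality in the sense of \cite{RW}. That such inequalities suffice for annealing is the approach of \cite{HMRW}.

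Note that $C_*\ge\CPI(\pi)=1$. Put $W_j=\beta_j(\hF-F)$ and $B=40Ke^{\beta^2/(2n)}$. By \eqref{eq:hoeff} and Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:good}
\int e^{2|W_j|}\dd\mu_{\beta_j}\le B\qquad\text{for }j=1,\dots,K.
\end{equation}
Fix such a sample. Let $Z_j=\int e^{-W_j}\dd\mu_{\beta_j}$, and let $\widehat\mu_j=e^{-W_j}\mu_{\beta_j}/Z_j$ be the empirical Gibbs measure, with $\widehat\mu_0=\pi$. The Cauchy--Schwarz inequality and \eqref{eq:good} give
\begin{equation}\label{eq:target}
\frac1B\le Z_j\le B,\qquad
\widehat\mu_K(\A_\eps)\ge\frac{\mu_\beta(\A_\eps)^2}{Z_K\int e^{W_K}\dd\mu_\beta}\ge\frac1{4B^2}.
\end{equation}

\begin{lemma}\label{lem:wpi}
For $a>0$, $1\le j\le K$ and $g\in H^1$ with $|g|\le3$,
\[
\Var_{\widehat\mu_j}(g)\le6C_*e^{2a}\int\|\nabla g\|^2\dd\widehat\mu_j+108\,C_*\beta^2L^2B^2e^{-a}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta=\min\{1,(a+1-|W_j|)_+\}$. Then $\|\nabla\vartheta\|\le2\beta L\,\mathbf 1_{\{|W_j|>a\}}$ almost everywhere, and $\mu_{\beta_j}(|W_j|>a)\le Be^{-2a}$. The population Poincar\'e Inequality gives
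\[
\Var_{\mu_{\beta_j}}(g\vartheta)\le2C_*\Bigl(e^{a+1}Z_j\int\|\nabla g\|^2\dd\widehat\mu_j+36\beta^2L^2Be^{-2a}\Bigr).
\]
Let $m=\int g\vartheta\dd\mu_{\beta_j}\in[-3,3]$. Splitting according to whether $|W_j|\le a$,
\[
Z_j\Var_{\widehat\mu_j}(g)\le\int(g-m)^2e^{-W_j}\dd\mu_{\beta_j}\le e^a\Var_{\mu_{\beta_j}}(g\vartheta)+36Be^{-a}.
\]
Combine the two displays and use $1/Z_j\le B$.
\end{proof}

Set $\delta=1/(16KB^2)$, and choose $a$ so that the last term in Lemma \ref{lem:wpi} equals $\delta^2$. Start the empirical diffusion at inverse temperature $\beta_j$ from $\widehat\mu_{j-1}$, and let $g_t$ be its density with respect to $\widehat\mu_j$. Since $\beta_j-\beta_{j-1}\le1$, we have $0\le g_0\le e$, and hence $0\le g_t\le e$. The identity $\frac{\mathrm d}{\mathrm dt}\Var_{\widehat\mu_j}(g_t)=-2\int\|\nabla g_t\|^2\dd\widehat\mu_j$ and Lemma \ref{lem:wpi} give
\[
\Var_{\widehat\mu_j}(g_t)\le\delta^2+9\exp\bigl(-t/(3C_*e^{2a})\bigr).
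\]
After time $t_*=3C_*e^{2a}\log(9/\delta^2)$, the law is therefore within $\delta$ of $\widehat\mu_j$ in total variation.

Markov kernels contract total variation. So the annealed diffusion with stages of length $t_*$ ends within $K\delta=1/(16B^2)$ of $\widehat\mu_K$. By Lemma \ref{lem:disc}(a), a step size $\eta=1/\poly(C_*,d,\beta,L,B)$ dividing $t_*$ adds at most $1/(16B^2)$ to this error. By \eqref{eq:target}, each run of annealed SGLD then ends in $\A_\eps$ with probability at least $1/(8B^2)$. All of $\lceil24B^2\rceil$ runs fail with probability at most $e^{-3}<0.05$. The total cost is $\poly(C_*,d,\beta,L,B)$, as claimed. \qed

\subsection{Proof of Theorem \ref{thm:pilower}}

Let $k=\lfloor c_1\min\{d,\beta^2/n\}\rfloor$ for a sufficiently small universal $c_1$. We may assume that $k$ exceeds a large universal constant, since otherwise the claimed bound is trivial for large $C$.

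\paragraph{Construction.} The loss depends on $k+1\le d$ coordinates $(x,y)\in\R^k\times\R$. For a hidden unit vector $v\in\R^k$, write $r=\|x\|$, $\bar x=x/r$ and $q=\langle v,\bar x\rangle$. Set
\[
\gamma=\frac{260k}\beta\le1,\qquad M^2=3\beta\eps,\qquad G(t)=\step(4t-1),\qquad Y(y)=\int_0^{y_+^2}\step(M^2+1-t)\dd t .
\]
Thus $Y(y)=y^2$ on $[0,M]$, $Y(y)\le y^2$ everywhere, and $\max Y\in[M^2,M^2+1]$. Let $\mathcal P_v=\mathcal N(\gamma v,I_k)$ and
\[
f_v(w;z)=1-G(r)\left[\frac{1+\mathbf 1_{\{\|z\|\le\beta^2\}}\sin\langle z,\bar x\rangle}4+\frac{G(q)Y(y)}\beta\right].
\]
The bracket lies in $[0,\frac12+4\eps]$, so Assumption \ref{ass:loss} holds with $L\le\beta^C$. Without the indicator, the population loss would be $F_0$, where
\[
\beta F_0=\beta-G(r)\bigl[\Lambda(q)+G(q)Y(y)\bigr],\qquad\Lambda(q)=\tfrac\beta4\bigl(1+e^{-1/2}\sin(\gamma q)\bigr).
\]
On $[-1,1]$ we have $\Lambda\ge0$ and $20k\le\Lambda'\le44k$. Markov's inequality gives $|F-F_0|\le\beta^{-3}$. The Gibbs measures of $F$ and $F_0$ therefore agree up to a factor $1+O(\beta^{-2})$, and we work with those of $F_0$.

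\paragraph{The Poincar\'e Inequality.} Fix $\theta=\beta'/\beta\in[0,1]$. The unused coordinates are independent Gaussians and can be ignored by tensorization. We examine $r$, $y$ and $\bar x$ in turn.

\begin{enumerate}
\item Given $(y,\bar x)$, the density of $r$ is $r^{k-1}e^{-r^2/2}$ times a nondecreasing function that is constant for $r\ge1/2$. It has second moment $O(k)$ and, by Lemma \ref{lem:hardy}, Poincar\'e constant $O(k)$. Since $\pi(r\ge1/2)\ge1/2$, the marginal of $(y,\bar x)$ is within a factor $2$ of
\[
\widetilde\mu\ \propto\ \exp\bigl(-y^2/2+\theta\Lambda(q)+\theta G(q)Y(y)\bigr)\dd y\dd\bar x .
\]

\item Under $\widetilde\mu$, the log-density of $y$ given $\bar x$ has derivative
$-y+2\theta G(q)\,y_+\,\step(M^2+1-y_+^2)$.
This density is unimodal and is proportional to a standard Gaussian on each side of $[0,\sqrt{M^2+1}]$. By Lemma \ref{lem:hardy}, its Poincar\'e constant is $O(\beta)$.

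\item Under $\widetilde\mu$, the angle $\arccos q$ has density proportional to
\[
(1-q^2)^{(k-2)/2}\,e^{\theta\Lambda(q)}\,Z(q),\qquad Z(q)=\int e^{-y^2/2+\theta G(q)Y(y)}\dd y .
\]
The product of the first two factors has logarithmic derivative $\theta\Lambda'(q)-(k-2)q/(1-q^2)$ in $q$. This is positive for $q<0$ and decreasing for $q\ge0$, so the product is unimodal.

If $\theta\ge1/4$, its mode has $q>1/2$. As $Z$ is nondecreasing and is constant for $q\ge1/2$, the full density is unimodal too. If $\theta\le1/4$, then $Y\le y^2$ gives $\sqrt{2\pi}\le Z\le\sqrt{4\pi}$. In both cases the angle has Poincar\'e constant $O(1)$, by Lemma \ref{lem:hardy} and Holley--Stroock. The same follows for $\bar x$, which is a $1$-Lipschitz function of the angle and an independent uniform point of $\mathbb S^{k-2}$.
\end{enumerate}

All interaction terms have gradients of size $O(\beta)$. Lemma \ref{lem:twoscale} with items 2 and 3 gives $\CPI(\widetilde\mu)\le\beta^C$. Apply Holley--Stroock, and then Lemma \ref{lem:twoscale} again with item 1. In this second application, the gradient of a function $g$ in $(y,\bar x)$ has norm at most $(1+r)\|\nabla g\|$. By Cauchy--Schwarz, the squared norm of its conditional mean is at most $Ck\,\E[\|\nabla g\|^2\mid y,\bar x]$. Hence $C_*\le\beta^C$.

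\paragraph{The mass of $\A_\eps$.} Take $\theta=1$. Item 1 shows that $r<1/2$ has probability at most $2\pi(r<1/2)$. The cap $\{q\ge3/4\}$ has uniform measure at least $4^{-k}$, by the standard covering bound for the sphere. Therefore
\[
\widetilde\mu(q<1/2)\le4^ke^{\Lambda(1/2)-\Lambda(3/4)}\le4^ke^{-5k}.
\]
Given $q\ge1/2$, the density of $y$ under $\widetilde\mu$ is proportional to $e^{-y^2/2+Y(y)}$. Comparing with the interval $[M-1,M]$, the event $Y<\frac34M^2$ has conditional probability at most $(2+Me^{3M^2/8})e^{-(M-1)^2/2}$.

Since $M^2\ge3k$, all three bounds tend to zero as $k$ grows. Outside the three events,
\[
\beta(F_0-\inf F_0)\le22k+M^2/4+1<\beta\eps-1,
\]
because $k\le c_1\beta\eps$. So $\mu_\beta(\A_\eps)\ge1/2$, and Assumption \ref{ass:pi} holds.

\paragraph{Hardness.} Outside $K_v=\{r\ge1/4,\ q\ge1/4\}$, the loss agrees with a function that does not depend on $v$. There $F_0-\inf F_0\ge M^2/\beta=3\eps$, so $\A_{2\eps}\subseteq K_v$. For uniform $v$, a fixed point lies in $K_v$ with probability at most $e^{-k/32}$. With $\mathcal P_0=\mathcal N(0,I_k)$ and $c_1$ small,
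\[
1+\chi^2(\mathcal P_v^n\|\mathcal P_0^n)=e^{n\gamma^2}\le e^{k/64}.
\]
By Lemma \ref{lem:hide}, the success probability averaged over $v$ is at most $\sqrt Ne^{-k/128}$. \qed

\section{Proofs for Section \ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem \ref{thm:sgld}}

Let $\zeta$ have mean $T$, so that $p\ge1/(2e)$. The bound in Theorem \ref{thm:transfer}(b) is at most $\beta^3/(2n)+1/2$. Since $\kl(p\|\widehat p)\ge p\log(1/\widehat p)-\log2$, we obtain
\[
\E_S\log(1/\widehat p)\le3\beta^3/n+7 .
\]
By Markov's inequality, with probability at least $0.95$ the sample satisfies
\[
\widehat p\ge p_*:=\exp(-60\beta^3/n-140).
\]
Fix such a sample and put $T'=T\log(2/p_*)$. Then $\Pp(\widehat\tau<T')\ge\widehat p-\Pp(\zeta>T')\ge p_*/2$.

Choose $\eta$ dividing $T'$, of size $p_*^2/\poly(T',d,\beta,L,1/\eps)$, so that each of the two errors in Lemma \ref{lem:disc} is at most $p_*/8$. Since $F$ is $L$-Lipschitz, a run of $T'/\eta$ steps of SGLD visits $\A_{2\eps}$ with probability at least $p_*/4$. All of $\lceil12/p_*\rceil$ runs fail with probability at most $e^{-3}<0.05$. The total cost is $\poly(T,d,\beta,L,1/\eps,1/p_*)$. \qed

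\subsection{Proof of Theorem \ref{thm:lower}}

Let $d=k=\lfloor c_1\beta^3/n\rfloor$ for a sufficiently small universal $c_1$. As before, we may assume that $k$, and hence $\beta$, exceeds a large universal constant. Set
\[
\gamma=\frac1{\sqrt{8n}},\qquad a=\frac{\beta\gamma}{1000},\qquad M=\frac{6000}a,\qquad\omega=\beta^{-2},\qquad H=\log\frac1\omega,\qquad\ell=\beta^{-10}.
\]
Since $n\ge\beta^2\log\beta$, we have $a\le1$ and $M^2\ge16\log\beta$. Both $M^2$ and $H$ are $O(n/\beta^2)$, so we can fix $c_1$ such that
\begin{equation}\label{eq:budget}
k(24M^2+H)\le\beta/32 .
\end{equation}
In particular $k\le\beta$ and $M\le\sqrt\beta$.

\paragraph{Reading one bit.} Define the smooth $\ell$-periodic function
\[
b(x)=\step\bigl(2-\operatorname{dist}(x,\ell\mathbb Z)/(\omega\ell)\bigr).
\]
We call the components of $\{\operatorname{dist}(x,\ell\mathbb Z)\le2\omega\ell\}$ \emph{barriers}. Write $\langle\cdot\rangle$ for the average over one period. The effective mobility in the potential $\theta b$ is given by the Lifson--Jackson formula \cite{LJ}:
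\[
m(\theta)=\frac1{\langle e^{\theta b}\rangle\langle e^{-\theta b}\rangle}\le1 .
\]
For $|\theta-H|\le1$ we have $\langle e^{\theta b}\rangle\le1+4e<12$ and $\frac{\mathrm d}{\mathrm d\theta}\langle e^{\theta b}\rangle\ge2/e$. The other factor lies in $[1-4\omega,1]$ and has derivative at most $4\omega$ in absolute value. Hence $m\ge1/12$ and $-(\log m)'\ge0.06$, which gives
\begin{equation}\label{eq:sep}
M\bigl(m(H-a)-m(H+a)\bigr)\ge Ma/100=60 .
\end{equation}

\begin{lemma}\label{lem:bit}
Let $U=\theta b$ with $|\theta-H|\le1$, and let
\[
\mathrm dX=(M-U'(X))\dd t+\sqrt2\dd B,\qquad X(0)\sim\mathcal N(0,1).
\]
\begin{enumerate}
\item[(a)] $\E(X(1)-Mm(\theta))^2\le6$.
\item[(b)] $\Pp(\sup_{t\le1}|X(t)|\ge5M)\le C\beta^{-2}$.
\item[(c)] The event $E$ that $X(0)$ lies outside the barriers has probability at least $1-8\omega$. For any time interval of length $\omega^3\ell^2$, the probability that $E$ occurs and $X$ touches a barrier during the interval is at most $56\omega$.
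\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be continuous and $\ell$-periodic, and put $\bar g=\langle ge^{-U}\rangle/\langle e^{-U}\rangle$. The equation $\psi''-U'\psi'=g-\bar g$ has a periodic solution with
\[
\psi'(x)=e^{U(x)}\Bigl(c_g+\int_0^xe^{-U}(g-\bar g)\Bigr),
\]
where $c_g$ is chosen so that $\langle\psi'\rangle=0$. It satisfies $|\psi'|\le C\ell\beta^2\|g\|_\infty$. By It\^o's formula,
\[
\int_0^1g(X)\dd t-\bar g=\psi(X(1))-\psi(X(0))-M\int_0^1\psi'(X)\dd t-\sqrt2\int_0^1\psi'(X)\dd B ,
\]
so the left side has $L^2$ norm at most $CM\ell\beta^2\|g\|_\infty$.

Now let $h(x)=\int_0^xe^U/\langle e^U\rangle$. Then $|h(x)-x|\le\ell$, $0<h'\le e\beta^2$ and $h''=U'h'$. It\^o's formula gives
\begin{equation}\label{eq:scale}
h(X(t))=h(X(0))+M\int_0^th'(X)\dd s+J(t),\qquad J(t)=\sqrt2\int_0^th'(X)\dd B .
\end{equation}
For both $g=h'$ and $g=(h')^2$ we have $\bar g=m(\theta)$. So $\int_0^1h'(X)\dd t$ and $\int_0^1h'(X)^2\dd t$ are within $C\beta^{-7/2}$ of $m(\theta)$ in $L^2$.

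(a) By \eqref{eq:scale}, the $L^2$ norm of $X(1)-Mm(\theta)$ is at most $1+\sqrt2+O(\beta^{-1})\le\sqrt6$.

(b) Except with probability $C\beta^{-7}$, both time integrals are at most $2$, and then $J$ has quadratic variation at most $4$. By the exponential martingale inequality, this happens together with $\sup_{t\le1}|J(t)|>M$ with probability at most $2e^{-M^2/8}\le2\beta^{-2}$. Also $\Pp(|X(0)|>M)\le2\beta^{-2}$. In the remaining case \eqref{eq:scale} gives $|X(t)|\le4M+2\ell$.

(c) The process $X\bmod\ell$ is a diffusion on a circle. We take densities with respect to the uniform law. The stationary density is proportional to
\[
e^{-U(x)}\int_0^\ell e^{U(x+y)-My}\dd y,
\]
as one checks from the Fokker--Planck equation. The integral varies by a factor of at most $e^{M\ell}$. So the stationary density is at most $2$ everywhere and at least $1/2$ outside the barriers.

The initial density is at most $2$, which gives $\Pp(E^c)\le8\omega$. Restricted to $E$, the initial law is at most $4$ times the stationary law. This domination persists, so the restricted law has density at most $8$ at all times.

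To touch a barrier during the interval, $X$ must either begin it within $3\omega\ell$ of $\ell\mathbb Z$, or travel a distance $\omega\ell$ through a region where $U'=0$. The first case contributes at most $48\omega$. In the second, the drift accounts for at most half the distance, and Doob's inequality bounds the probability by $8\omega$.
\end{proof}

\paragraph{Construction.} For $\sigma\in\{\pm1\}^k$, let $\mathcal P_\sigma$ be the law of $k$ independent signs with means $\gamma\sigma_i$. Define $x_\sigma\in\R^k$, a radius $R$ and a function $V$ by
\[
(x_\sigma)_i=M\,m(H+a\sigma_i),\qquad R=10\sqrt k,\qquad V(x)=-(Mx+x^2/2)\,\step(6-|x|/M).
\]
Below, subscripts on $w$ and $z$ denote coordinates. For a wall thickness $\xi\in(0,1)$ to be chosen, let
\begin{align*}
f_0(w;z)&=\frac1{16}+\frac1\beta\sum_i\bigl(V(w_i)+Hb(w_i)\bigr)+\frac1{1000}\,\step\Bigl(31-\sum_ib(w_i)\Bigr)\sum_iz_ib(w_i),\\
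f_\sigma(w;z)&=f_0(w;z)+\frac12\,\step\Bigl(1+\frac{\|w-x_\sigma\|-R}\xi\Bigr).
\end{align*}
Since $|V|\le24M^2$, \eqref{eq:budget} gives $0\le f_0\le1/8$. Thus $F\le1/8$ on the ball of radius $R-\xi$ around $x_\sigma$, and $F\ge1/2$ outside $K_\sigma=\{\|w-x_\sigma\|\le R\}$. For $\eps=1/6$, the smaller ball lies in $\A_\eps$, and $\A_{2\eps}\subseteq K_\sigma$.

\paragraph{The population diffusion reaches $K_\sigma$.} Consider the region where
\begin{equation}\label{eq:region}
\|w\|_\infty\le5M,\qquad\sum_ib(w_i)\le30,\qquad\|w-x_\sigma\|\ge R .
\end{equation}
There the drift of \eqref{eq:sde} is that of $k$ independent processes $X_i$ from Lemma \ref{lem:bit}, with $\theta=H+a\sigma_i$. Give $w$ and $X=(X_i)$ the same starting point and Brownian motion. They agree for as long as $X$ stays in this region.

By Lemma \ref{lem:bit}(b), $X$ satisfies the first constraint throughout $[0,1]$ with probability $1-O(1/\beta)$. All coordinates start outside the barriers with probability $1-O(1/\beta)$. Cover $[0,1]$ by $\lceil\beta^{26}\rceil$ intervals of length $\omega^3\ell^2=\beta^{-26}$. By Lemma \ref{lem:bit}(c) and independence, the probability that all coordinates start outside the barriers and some $30$ of them touch barriers in a common interval is at most
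\[
\lceil\beta^{26}\rceil(56k\omega)^{30}=O(\beta^{-4}).
\]
So the second constraint also holds throughout $[0,1]$ with probability $1-O(1/\beta)$. By Lemma \ref{lem:bit}(a) and Markov's inequality, $X(1)\in K_\sigma$ with probability at least $0.94$. Hence $w$ reaches $K_\sigma$ by time $1$ with probability at least $0.9$.

\paragraph{Crossing the wall.} While $\|w-x_\sigma\|\ge1$, It\^o's formula expresses this distance as $\sqrt2$ times a Brownian motion plus a drift. The wall pushes inward, so the drift is at most
\[
B_0:=M\sqrt k+k+\beta\sup_{w,z}\|\nabla f_0(w;z)\|\le\beta^C .
\]
This bound does not depend on $\xi$. Choose $\xi=10^{-4}/B_0$, which gives Assumption \ref{ass:loss} with $L\le\beta^C$.

Start from any point of $K_\sigma$. In time $\xi/B_0$ the drift adds at most $\xi$ to the distance. To avoid the smaller ball for that long, the Brownian term must stay above $-2\xi$. By the reflection principle, this has probability at most $2\sqrt{\xi B_0}=0.02$. The strong Markov property now gives $\Pp(\tau\le2)\ge1/2$.

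\paragraph{Hardness.} Outside $K_\sigma$ we have $f_\sigma=f_0+1/2$, which does not depend on $\sigma$. Given a point $w$, guess each $\sigma_i$ by rounding $w_i$ to the nearer of the two values $Mm(H\pm a)$. By \eqref{eq:sep}, each wrong guess contributes at least $900$ to $\|w-x_\sigma\|^2$. So $w\in K_\sigma$ allows at most $k/9$ wrong guesses. For fixed $w$ and uniform $\sigma$, Hoeffding's inequality bounds the probability of this by $e^{-k/4}$.

With $\mathcal P_0$ uniform on $\{\pm1\}^k$,
\[
1+\chi^2(\mathcal P_\sigma^n\|\mathcal P_0^n)=(1+\gamma^2)^{nk}\le e^{k/8}.
\]
By Lemma \ref{lem:hide}, the success probability averaged over $\sigma$ is at most $\sqrt Ne^{-k/16}$. \qed

\section{Additional Proofs}\label{app:help}

The first lemma combines the Girsanov argument of \cite{Dal} with a Gaussian mixture estimate of the kind used in \cite{DNR}.

\begin{lemma}\label{lem:disc}
Suppose Assumption \ref{ass:loss} holds. Let $Q=d+\beta^2L^2$ and $\eta\le1/(2Q)$, and let $T$ be a multiple of $\eta$. The inverse temperature may vary within $[0,\beta]$ on a fixed schedule that changes only at multiples of $\eta$. For every sample:
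\begin{enumerate}
\item[(a)] The laws of the SGLD iterates $(w_j)_{j\le T/\eta}$ and of $(\widehat w(j\eta))_{j\le T/\eta}$ are within $CQ\sqrt{T\eta}$ in total variation.
\item[(b)] Except with probability $CT\eta Q^2(L/\eps)^4$, we have $\|\widehat w(t)-\widehat w(\eta\lfloor t/\eta\rfloor)\|\le\eps/L$ for all $t\le T$. The same holds for the population diffusion.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First compare SGLD with the chain that uses the full gradient $\nabla\hF$. After a common affine change of variables, a step of the latter has law $\mathcal N(0,I)$. A step of SGLD is then a mixture of the laws $\mathcal N(\xi,I)$, where $\E\xi=0$ and $\|\xi\|^2\le2\eta\beta^2L^2\le1$. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence of this mixture from $\mathcal N(0,I)$ is
\[
\E e^{\langle\xi,\xi'\rangle}-1\le\E\langle\xi,\xi'\rangle^2\le4\eta^2Q^2 .
\]
By the chain rule, the KL divergence between the two chains is at most $4T\eta Q^2$.

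Each iterate of the full-gradient chain is a centered Gaussian with covariance at most $2I$ plus a vector of norm at most $\beta L$. Its drift therefore has second moment at most $CQ$, and its continuous interpolation has mean squared displacement at most $C\eta Q$ within a step. The drift is $2\beta L$-Lipschitz, so Girsanov's theorem bounds the KL divergence of the interpolation from $\widehat w$ by $CT\eta Q^2$. Apply Pinsker's inequality to each comparison and add.

(b) Either diffusion is a stationary Ornstein--Uhlenbeck process plus a vector of norm at most $\beta L$. Its drift thus has fourth moment at most $CQ^2$. Its maximal displacement within one step then has fourth moment at most $C\eta^2Q^2$. Markov's inequality and a union bound over the $T/\eta$ steps finish the proof.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $(f_v,\mathcal P_v)$ be a problem indexed by a random $v$. Suppose that $f_v$ agrees with a fixed loss outside a closed set $K_v$, and that $\Pp_v(w\in K_v)\le\delta$ for every $w$. Suppose also that $1+\chi^2(\mathcal P_v^n\|\mathcal P_0^n)\le B$ for all $v$ and some $\mathcal P_0$. Then every learner reaches $K_v$ with probability at most $\sqrt{N\delta B}$.
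\end{lemma}

\begin{proof}
Answer all queries using the fixed loss. This does not change the queries up to and including the first one in $K_v$, so it does not change the event of reaching $K_v$. If the sample is drawn from $\mathcal P_0^n$, the queries are independent of $v$, and the event has probability at most $N\delta$. Change measure to $\mathcal P_v^n$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $p$ be a unimodal density on an interval, with mode $x_0$. Suppose $|(\log p)'|\ge1$ at all points of the interval farther than $A$ from $x_0$. Then $\CPI(p)\le4(A+1)^2$.
\end{lemma}

\begin{proof}
For $x\ge x_0$, the tail $P(x)=\int_x^\infty p$ is at most $(A+1)p(x)$. Let $g$ be bounded and Lipschitz with $g(x_0)=0$. Then
\[
\int_{x_0}^\infty g^2p=2\int_{x_0}^\infty gg'P\le2(A+1)\int_{x_0}^\infty|gg'|\,p .
\]
The same holds to the left of $x_0$. Cauchy--Schwarz gives $\int g^2p\le4(A+1)^2\int(g')^2p$, and general $g$ follow by approximation.
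\end{proof}

The last lemma is a Poincar\'e version of the two-scale argument of \cite{GOVW}.

\begin{lemma}\label{lem:twoscale}
Let $(a,b)$ have density proportional to $e^{-U}$ with respect to a product measure on two Riemannian manifolds, with $\|\nabla_bU\|\le B$. Suppose the conditional laws of $a$ given $b$ have Poincar\'e constant at most $C_1$, and the marginal of $b$ has Poincar\'e constant at most $C_2$. Then
\[
\Var(g)\le C_1(1+2C_2B^2)\,\E\|\nabla_ag\|^2+2C_2\,\E\bigl\|\E[\nabla_bg\mid b]\bigr\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\Var(g)=\E\Var(g\mid b)+\Var(\E[g\mid b])$. Differentiation gives
\[
\nabla_b\E[g\mid b]=\E[\nabla_bg\mid b]-\operatorname{Cov}(g,\nabla_bU\mid b),
\]
and the covariance has squared norm at most $B^2\Var(g\mid b)$. Apply the marginal inequality to $\E[g\mid b]$, and then the conditional inequality to both occurrences of $\Var(g\mid b)$.
\end{proof}

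\end{document}
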